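# Minimax Motif Counting from Snowball Samples with Count Rewrite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif counts of a large network are often estimated from the neighborhoods of randomly sampled vertices. Klusowski and Wu (2018) proved optimality results for cliques and for motifs with at most four vertices. They left open general motifs, non-induced counts, and neighborhoods of radius larger than one. We address all three questions, with estimators in the spirit of generalized risk rewriting from semi-supervised learning. We parametrize an affine family of unbiased count estimators, select members with small variance, and prove matching lower bounds for all estimators. On graphs with $N$ vertices and maximum degree $d$, this determines the minimax mean squared error up to constants for every connected motif, induced or not, and every radius. We also show that the rate of Klusowski and Wu is optimal for every connected motif in their original formulation.

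## 1 Introduction

Counts of small subgraphs, called motifs, are standard summaries of a network (Milo et al., 2002). When the whole network cannot be observed, they must be estimated from a random sample of vertices (Frank, 1978). Two sampling designs have received most of the attention.

The first is subgraph sampling, which reveals the edges between sampled vertices. Here the inverse-probability estimator of Horvitz and Thompson (1952) is minimax rate-optimal for every connected motif (Klusowski and Wu, 2018), and its fluctuations are well understood (Bhattacharya et al., 2022).

The second is snowball sampling (Goodman, 1961), which follows edges outward from the sampled vertices for $r$ steps. The case $r=1$ is called neighborhood sampling. Unbiased estimators are available (Zhang and Patone, 2017), but a motif can now be discovered in many ways, and it is unclear how to weight them. For $r=1$, Klusowski and Wu (2018) showed that signed weights can improve on the Horvitz–Thompson estimator. Theirs is the closest earlier work.

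**Risk Rewriting and Graph Sampling.** A similar choice arises in learning from labeled and unlabeled data. A risk over negative examples can be rewritten as a risk over unlabeled examples minus a risk over positive ones (du Plessis et al., 2014), and different rewritings can be mixed (Sakai et al., 2017). Hirose, Irobe and Kanamori (2026) proposed to take *all* unbiased linear combinations of the observable components, parametrize them using linear independence, and minimize the variance over the resulting affine space. We likewise seek unbiased linear combinations with small variance for motif counts. A non-edge plays the role of a negative example: it is costly to verify, but it can be rewritten as a vertex pair minus an edge.

**Open Problems.** The work of Klusowski and Wu (2018) leaves three questions. Is their rate for $r=1$ optimal beyond cliques and motifs with at most four vertices? What is the rate for copies that need not be induced? What are the statistical limits for $r\ge2$? To our knowledge, these questions have remained open.

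This paper makes three contributions.

- We construct a family of unbiased estimators for all motif counts and radii, and bound the variance of two explicit members (Theorems 1–3). One of them can count an induced motif accurately even when no copy is fully observed (Theorem 4).
- We determine the minimax risk in terms of the number of vertices, the maximum degree and the sampling probability (Theorem 5). This answers the second and third questions for this class of graphs.
- We answer the first question affirmatively for every connected motif, with the sharp dependence on all parameters (Theorem 6).

## 2 Problem setting

Fix integers $k\ge2$ and $r\ge1$. Let $G$ be a simple graph on $N$ labeled vertices with maximum degree at most $d$, where $k-1\le d\le N-1$. Each vertex enters the sample $S$ independently with known probability $0<p\le1/2$. We write $\lambda:=pd$.

For a graph $H$ and a vertex set $T$, define
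$$B_H(T):=\{v:\operatorname{dist}_H(v,T)\le r-1\}.$$
The vertices in $B_G(S)$ are *explored*. We observe $S$ and every edge with an explored endpoint. Equivalently, we observe the edges on walks of length at most $r$ that start in $S$.

**Count Definitions.** A *motif statistic* is
$$\Phi(G):=\sum_{|C|=k}\phi(G[C]),$$
where $\phi$ is an isomorphism-invariant function on $k$-vertex graphs that vanishes on disconnected graphs and is not identically zero. The main examples are the number $\operatorname{ind}(h,G)$ of induced copies of a connected graph $h$, and the number $\operatorname{sub}(h,G)$ of all its copies. The minimax risk is
$$\mathcal R(N,d,p):=\inf_{\hat\Phi}\max_G\ \mathbb E\big(\hat\Phi-\Phi(G)\big)^2 .$$
Constants in $\lesssim$ and $\asymp$ depend only on $k$ and $\phi$.

Write $|H|$ for the number of edges of $H$. Möbius inversion over spanning subgraphs (Lovász, 2012) gives
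$$\phi(F)=\sum_{H\subseteq F}c_H,\qquad c_H:=\sum_{F\subseteq H}(-1)^{|H|-|F|}\phi(F).\tag{1}$$
This is the result of replacing each non-edge indicator by one minus an edge indicator. Let $\mathcal H:=\{H:c_H\ne0\}$. Every member of $\mathcal H$ is connected.

For $\operatorname{sub}(h,\cdot)$, the class $\mathcal H$ consists of the copies of $h$. For $\operatorname{ind}(h,\cdot)$, it consists of all $k$-vertex graphs containing a copy of $h$, because the nonzero terms defining $c_H$ have the same sign.

The rates depend on two integers:
$$\tau:=\max_{H\in\mathcal H}\ \min\{|T|:\text{every edge of }H\text{ meets }B_H(T)\},$$
$$\beta:=\min_{H\in\mathcal H}\ \min_{uv\in E(H)}|B_H(\{u,v\})|.$$
Thus $\tau$ is the number of sampled vertices needed to reveal the hardest graph in $\mathcal H$. The number $\beta$ counts the vertices from which the best-hidden edge can be seen. We set
$$\gamma:=\begin{cases}2&(r=1),\\ 2\beta-1&(r\ge2).\end{cases}$$

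### 2.1 Revisiting Edge Counting under Neighborhood Sampling

Define $z_v:=\mathbf 1\{v\in S\}/p$ and $y_v:=1-z_v$. For a vertex set $T$, let $z^T$ and $y^T$ denote the products over $T$.

When $r=1$, an edge $uv$ can be counted without bias using any of the weights $z_uz_v$, $z_u$ and $z_v$. These are analogous to the supervised, positive-unlabeled and negative-unlabeled risks. Every convex combination of them has a term linear in $y$, which correlates edges sharing a vertex. The affine combination
$$z_u+z_v-z_uz_v=1-y_uy_v$$
has no such term. This cancellation underlies the improvement found by Klusowski and Wu (2018). General motifs and radii require a larger family of combinations.

## 3 Proposed framework: Generalized Count Rewrite

### 3.1 Unbiased Count Estimators via Linear Combinations

For a $k$-set $C$, let
$$J_C:=C\setminus B_G(S\setminus C)$$
be the set of its vertices that are not explored from outside $C$. This set is independent of $S\cap C$.

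Let $H$ be a connected graph with vertex set $C$, and let $J,T\subseteq C$. We call $(J,H,T)$ *admissible* if every edge of $H$ with both endpoints in $J$ meets $B_H(T)$. For real coefficients $a(J,H,T)$ supported on admissible triples, define
$$\hat\Phi^{a}:=\sum_{|C|=k}\ \sum_{H\subseteq G[C]}\ \sum_{T\subseteq C}a(J_C,H,T)\,z^T,$$
where $H$ runs over connected spanning subgraphs.

Let $\mathcal A_{lin}$ be the set of coefficient arrays satisfying
$$\sum_{H\subseteq F}\sum_{T\subseteq C}a(J,H,T)=\phi(F)$$
for every $C$, every $J\subseteq C$ and every graph $F$ on $C$.

### 3.2 Characterization via Linear Independence

The functions $F\mapsto\mathbf 1\{H\subseteq F\}$ are linearly independent. The constraint therefore separates over $H$.

**Theorem 1 (Parametrization of $\mathcal A_{lin}$).** *An array supported on admissible triples belongs to $\mathcal A_{lin}$ if and only if*
$$\sum_Ta(J,H,T)=c_H\quad\text{for all }J,H.$$
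*For every such array, $\hat\Phi^a$ is a function of the observation and is unbiased for $\Phi(G)$.*

Choosing an estimator thus amounts to choosing multilinear polynomials $Q_{J,H}(z)=\sum_Ta(J,H,T)z^T$ with admissible monomials and $Q_{J,H}(\mathbf 1)=c_H$.

### 3.3 Variance calculation

We first consider coefficients that do not depend on $J$. For $R\subseteq C$, put
$$g(C,R):=\sum_{H\subseteq G[C]}\sum_{T\supseteq R}a(H,T).$$

**Theorem 2 (Variance of $\hat\Phi^a$).** *If $a\in\mathcal A_{lin}$ does not depend on $J$, then*
$$\operatorname{Var}[\hat\Phi^a]=\sum_{R\ne\emptyset}\Big(\frac{1-p}{p}\Big)^{|R|}\Big(\sum_{C\supseteq R}g(C,R)\Big)^2 .$$
*Suppose also that $|a|\lesssim1$ and that $g(C,\cdot)$ is nonzero for at most $n$ sets $C$. Then the terms with $|R|=j$ sum to $O(nd^k\lambda^{-j})$. One can always take $n\lesssim Nd^{k-1}$.*

When $\lambda\le1$, high orders dominate, so the polynomials should have low degree. Let $T(H)$ be a smallest set such that every edge of $H$ meets $B_H(T(H))$. The **sparse estimator** $\hat\Phi_{sp}$ uses
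$$Q_{J,H}:=c_H\,z^{T(H)}.$$

When $\lambda\ge1$, low orders dominate and should be cancelled. The **dense estimator** $\hat\Phi_{de}$ uses
$$Q_{J,H}:=c_H\sum_{\substack{I\subseteq J\\ I\text{ independent in }H}}y^I\,z^{J\setminus I}.\tag{2}$$
A copy of $H$ that is revealed from outside receives exactly its correct weight $c_H$. A correction is applied only to copies that would disappear if their own vertices were removed from the sample. This leave-out device is in the spirit of Good (1953).

**Theorem 3 (Variance of the two rewritings).** *Both coefficient arrays belong to $\mathcal A_{lin}$, and*
$$\operatorname{Var}[\hat\Phi_{sp}]\lesssim Nd^{2k-1}\lambda^{-\tau}\quad(\lambda\le1),\qquad
\operatorname{Var}[\hat\Phi_{de}]\lesssim Nd^{2k-1}\lambda^{-\gamma}\quad(\lambda\ge1).$$

Neither formula for the weights involves $N$ or $d$. The degree bound is needed only to choose between the estimators.

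### 3.4 Comparison with Horvitz–Thompson Estimation

An induced copy is *fully observed* if each of its vertex pairs has an explored endpoint. A Horvitz–Thompson estimator of an induced count reweights the fully observed copies. For $r\ge2$, any approach restricted to these copies can have the wrong exponent.

**Theorem 4 (Counting without full observation).** *Let $r=2$, and let $h$ consist of $q\ge3$ paths of length two joined at a common endpoint. For $\operatorname{ind}(h,\cdot)$ we have $\tau\le1+\lfloor q/2\rfloor$. In a disjoint union of $M$ copies of $h$, the probability that some copy is fully observed is at most $2^kMp^q$.*

For fixed $d$, the sparse estimator has vanishing relative error on this graph once $p\gg M^{-1/(1+\lfloor q/2\rfloor)}$. With high probability, no copy is fully observed as long as $p\ll M^{-1/q}$.

## 4 Relationship between minimax risk and variance reduction

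The variances in Theorem 3 also limit what nonlinear and biased estimators can achieve.

**Theorem 5 (Minimax risk).** *For every motif statistic, every $r\ge1$, all $k-1\le d\le N-1$ and all $0<p\le1/2$,*
$$\mathcal R(N,d,p)\asymp
\begin{cases}
\min\{N^2d^{2k-2},\ Nd^{2k-1}(pd)^{-\tau}\}&(pd\le1),\\[2pt]
Nd^{2k-1}(pd)^{-\gamma}&(pd\ge1).
\end{cases}$$

The term $N^2d^{2k-2}$ is attained by always returning zero. Whenever a smaller order is possible, one of the two rewritings is rate-optimal.

The theorem also shows that a motif statistic is as hard as the hardest term in (1). Curticapean et al. (2017) proved a computational principle of this kind in the homomorphism basis. Our lower bounds hide the parity of a set of edges, an idea familiar from Cai et al. (1992).

## 5 Bounded Count Case

Klusowski and Wu (2018) bound the count itself and leave the number of vertices unrestricted. Let $\mathcal R_{cnt}(s,d,p)$ denote the minimax risk over all finite graphs with maximum degree at most $d$ and $\Phi(G)\le s$.

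**Theorem 6 (Minimax risk with a bounded count).** *Let $h$ be any connected graph on $k\ge2$ vertices. Let $s\ge1$, $d\ge k-1$ and $0<p\le1/2$.*

*(a) For $\operatorname{ind}(h,\cdot)$ and $r=1$,*
$$\mathcal R_{cnt}(s,d,p)\asymp
\begin{cases}
\min\{s^2,\ sd/p^{k-1}\}&(pd\le1),\\
\min\{s^2,\ sd^{k-2}/p^2\}&(pd\ge1).
\end{cases}$$

*(b) For $\operatorname{sub}(h,\cdot)$, every $r\ge1$ and $pd\le1$,*
$$\mathcal R_{cnt}(s,d,p)\asymp\min\{s^2,\ sd^{k-\tau}/p^{\tau}\}.$$

The upper bound in (a) is due to Klusowski and Wu, and we include a short proof. The new part of (a) is the lower bound for all connected motifs. It shows that under neighborhood sampling, the rate for an induced motif depends only on its number of vertices. In (b) with $r=1$, the exponent is instead the vertex cover number of $h$.

## 6 Examples

The table lists the exponents $(\tau,\gamma)$ of Theorem 5. Smaller $\tau$ and larger $\gamma$ give smaller risk.

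| Motif | $r=1$ | $r=2$ |
|---|---|---|
| Clique on $k$ vertices | $(k-1,\,2)$ | $(1,\,2k-1)$ |
| Star on $k\ge3$ vertices, all copies | $(1,\,2)$ | $(1,\,2k-1)$ |
| Star on $k\ge3$ vertices, induced | $(k-1,\,2)$ | $(1,\,5)$ |
| Four-cycle, all copies | $(2,\,2)$ | $(1,\,7)$ |
| Four-cycle, induced | $(3,\,2)$ | $(1,\,7)$ |
| Path on five vertices, all copies | $(2,\,2)$ | $(1,\,5)$ |
| Path on five vertices, induced | $(4,\,2)$ | $(2,\,5)$ |

For example, when $pd\ge1$, a second sampling step reduces the risk for triangles from $Nd^3/p^2$ to $N/p^5$. The latter does not depend on the maximum degree.

## 7 Conclusions

An affine space of unbiased rewritings contains rate-optimal estimators for every connected motif and every sampling radius. The optimal rewriting changes at $pd\asymp1$, from polynomials of lowest degree to polynomials whose low-order fluctuations cancel.

The characterization is complete for graphs with a given number of vertices and a degree bound. When only the count is bounded, two cases are not determined here: induced counts with $r\ge2$, and non-induced counts with $pd>1$.

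## Appendix A: Omitted Proofs

We use $4^{-p}\le1-p\le e^{-p}$ for $p\le1/2$, and $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

**Lemma 1.** *A set $R$ with $1\le|R|=j\le k$ lies in at most $(kd)^{k-j}$ sets $C$ of size $k$ with $G[C]$ connected.*

*Proof.* Such a set can be built from $R$ by repeatedly adding a neighbor of the current set. Each step has at most $kd$ choices. ∎

In particular, there are at most $N(kd)^{k-1}$ connected $k$-sets, and $|\Phi(G)|\lesssim Nd^{k-1}$.

### Proof of Theorem 1

For fixed $C$ and $J$, uniqueness of the inversion (1) shows that the defining constraint is equivalent to $\sum_Ta(J,H,T)=c_H$ for all $H$.

The set $J_C$ is observable because all paths of length at most $r-1$ from sampled vertices are observed. Suppose that $(J_C,H,T)$ is admissible, $H\subseteq G[C]$ and $z^T\ne0$. Then $T\subseteq S$, and each edge of $H$ meets
$$(C\setminus J_C)\cup B_H(T)\subseteq B_G(S).$$
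All edges of $H$ are therefore observed. Replacing $G$ by the observed graph in the definition of $\hat\Phi^a$ does not change its value.

Finally, $J_C$ is a function of $S\setminus C$, and $\mathbb E[z^T\mid S\setminus C]=1$ for $T\subseteq C$. The contribution of $C$ thus has conditional mean $\phi(G[C])$. ∎

### Proof of Theorem 2

Expanding $z^T=\sum_{R\subseteq T}(-1)^{|R|}y^R$ gives
$$\hat\Phi^a-\Phi(G)=\sum_{R\ne\emptyset}(-1)^{|R|}y^R\sum_{C\supseteq R}g(C,R).$$
The variables $y_v$ are independent with mean zero and variance $(1-p)/p$. This proves the formula.

For $|R|=j$, Lemma 1 bounds each inner sum by $O(d^{k-j})$. The absolute values of the inner sums add up to $O(n)$. Order $j$ therefore contributes $O(nd^{k-j}p^{-j})=O(nd^k\lambda^{-j})$. Only connected sets contribute, so we may take $n\lesssim Nd^{k-1}$. ∎

### Proof of Theorem 3

**Sparse estimator.** The triple $(J,H,T(H))$ is admissible for every $J$, and $Q_{J,H}(\mathbf 1)=c_H$. Only orders $j\le\tau$ occur in Theorem 2, which gives the bound.

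**Step 1: Expansion of the dense estimator.** Each monomial $z^T$ in (2) has $T\supseteq J\setminus I$ for an independent set $I$. Hence $T$ meets every edge of $H[J]$, and the triple is admissible. At $z=\mathbf 1$, only $I=\emptyset$ contributes, so Theorem 1 applies.

We have the polynomial identity
$$\sum_{\substack{I\subseteq J\\ I\text{ independent}}}y^I(1-y)^{J\setminus I}=\sum_{D\subseteq E(H[J])}(-1)^{|D|}y^{V(D)},\tag{3}$$
where $V(D)$ is the set of endpoints of $D$. Indeed, both sides are multilinear, and on $\{0,1\}^J$ both equal $\prod_{uv\in E(H[J])}(1-y_uy_v)$.

If $r=1$, then $J_C=C$ always. Since (3) has no linear terms, Theorem 2 gives variance $O(Nd^{2k-1}\lambda^{-2})$.

Assume from now on that $r\ge2$, and write $B=B_G$. Call $(C,R)$ *active* if $G[C]$ has a spanning subgraph $H\in\mathcal H$ and $R\subseteq C$ contains both endpoints of an edge of $H$. Define
$$W(C,R):=y^R\,\mathbf 1\{R\subseteq J_C\}=y^R\,\mathbf 1\{S\cap(B(R)\setminus C)=\emptyset\}.$$
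By (3), the error $\hat\Phi_{de}-\Phi(G)$ is a linear combination of these variables over active pairs, with coefficients $O(1)$. Therefore
$$\operatorname{Var}[\hat\Phi_{de}]\lesssim\sum_{(C,R)}\sum_{(C',R')}\big|\mathbb E\,W(C,R)W(C',R')\big|,\tag{4}$$
where both sums run over active pairs.

**Step 2: A single covariance.** Suppose that $v\in R'\setminus B(R)$. The product in (4) then depends on the sampling of $v$ only through one factor $y_v$, so its mean is zero.

In the remaining cases, bound the expected absolute value coordinate by coordinate:

- A vertex of $R\cap R'$ contributes at most $\mathbb Ey_v^2\le1/p$.
- A vertex in exactly one of $R,R'$ contributes at most $\mathbb E|y_v|\le2$.
- A vertex of $(B(R)\cup B(R'))\setminus(C\cup C')$ contributes $1-p$.
- Every other vertex contributes at most $1$.

Put $\omega(R):=\exp(-p|B(R)|/2)$. Since $|C\cup C'|\le2k$, we obtain
$$\big|\mathbb E\,W(C,R)W(C',R')\big|\lesssim p^{-|R\cap R'|}\,\omega(R)\,\omega(R')\,\mathbf 1\{R'\subseteq B(R)\}.\tag{5}$$
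We will also use
$$|B(R)|^i\,\omega(R)^{1/4}\lesssim p^{-i}\qquad(0\le i\le k).\tag{6}$$

**Step 3: The inner sum.** If $(C,R)$ is active through an edge $uv$ of $H$, then $C\cap B(R)$ contains both $R$ and $B_H(\{u,v\})$. It therefore has at least $t:=\max\{|R|,\beta\}$ vertices. Choosing $t-|R|$ further vertices in $B(R)$ and applying Lemma 1 gives
$$\#\{C:(C,R)\text{ active}\}\le|B(R)|^{t-|R|}(kd)^{k-t}.\tag{7}$$

Fix $(C,R)$. There are at most $2^k|B(R)|^{j-i}$ sets $R'\subseteq B(R)$ with $|R'|=j$ and $|R\cap R'|=i$. Set $t=\max\{j,\beta\}$. By (5), and by (6) and (7) applied to $R'$, their total contribution to the inner sum of (4) is at most a constant times
$$\omega(R)\,p^{-i}|B(R)|^{j-i}\,p^{-(t-j)}d^{k-t}\lesssim\omega(R)^{1/2}p^{-t}d^{k-t}\le\omega(R)^{1/2}p^{-\beta}d^{k-\beta}.$$
The last inequality uses $pd\ge1$. Summing over $i,j\le k$ changes only the constant.

**Step 4: The outer sum.** If $(C,R)$ is active through $uv$, then $(C,\{u,v\})$ is active and $\omega(R)\le\omega(\{u,v\})$. By (6) and (7),
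$$\sum_{(C,R)}\omega(R)^{1/2}\lesssim p^{-(\beta-2)}d^{k-\beta}\sum_{uv\in E(G)}\omega(\{u,v\})^{1/4}.$$
Because $r\ge2$, we have $|B(\{u,v\})|\ge\deg(u)$. The last sum is therefore at most
$$\sum_u\deg(u)e^{-p\deg(u)/8}\lesssim N/p.$$
Combining this with Step 3 yields
$$\operatorname{Var}[\hat\Phi_{de}]\lesssim Np^{1-2\beta}d^{2k-2\beta}=Nd^{2k-1}\lambda^{-(2\beta-1)}.\qquad∎$$

### Proof of Theorem 4

Let $H\supseteq h$ have the same vertex set as $h$. Consider the graph induced by $H$ on the $q$ leaves of $h$, and delete its isolated vertices. In each remaining component, take the smaller color class of a spanning tree. This gives a dominating set of size at most $\lfloor q/2\rfloor$.

Add the center of $h$ to obtain $T$. Then $B_H(T)$ contains the center, all middle vertices, and every leaf adjacent in $H$ to another leaf. It meets every edge of $H$, which proves the bound on $\tau$.

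Now consider a component equal to $h$, with sampled set $T$. It is fully observed only if at most one of its vertices is unexplored. Call a leaf together with its neighbor a *leg*. A leaf is explored only if $T$ meets its leg, so $T$ must meet at least $q-1$ legs. If $|T|=q-1$, both vertices of the remaining leg are unexplored. Hence $|T|\ge q$, which has probability at most $2^kp^q$. A union bound completes the proof. ∎

### Two lemmas for the lower bounds

Let $\Gamma$ be a graph, and assign disjoint nonempty vertex classes $P_w$ to its vertices. For a spanning subgraph $F\subseteq\Gamma$, the *blow-up* $G(F)$ joins $P_w$ and $P_{w'}$ completely when $ww'\in E(F)$, and has no other edges. Let $\bar S:=\{w:P_w\cap S\ne\emptyset\}$. An edge of $\Gamma$ is *exposed* if it meets $B_\Gamma(\bar S)$. Exposure does not depend on $F$.

**Lemma 2.** *(i) The observation of $G(F)$ is determined by $S$ and the restriction of $F$ to the exposed edges.*

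*(ii) Let $H$ be a connected induced subgraph of $\Gamma$ on $k$ vertices, and put $\chi_H(F):=(-1)^{|E(H)\setminus E(F)|}$. For a uniformly random $F\subseteq\Gamma$,*
$$\mathbb E\big[\Phi(G(F))\chi_H(F)\big]=2^{-|H|}c_H\prod_{w\in V(H)}|P_w|.$$

*Proof.* (i) A walk of length at most $r$ from $S$ projects to a walk from $\bar S$ in $\Gamma$, all of whose edges are exposed. The set of these walks, and hence the observation, is determined by the exposed edges.

(ii) Suppose that a $k$-set $C$ misses $P_w$ for some $w\in V(H)$. Choose an edge of $H$ at $w$. Toggling this edge changes the sign of $\chi_H$ and leaves $G(F)[C]$ unchanged, so $C$ contributes zero. Every other $k$-set has exactly one vertex in each class of $H$. By (1), it contributes $2^{-|H|}c_H$. ∎

**Lemma 3.** *Let $\mu_0,\mu_1$ be distributions on graphs with a common finite vertex set, called a block, and let $\Delta:=\mathbb E_{\mu_1}\Phi-\mathbb E_{\mu_0}\Phi$. Suppose that each possible sampled subset of the block is designated open or closed. Suppose that, for each closed subset, the observation has the same law under $\mu_0$ and $\mu_1$. Let $\rho$ be the probability of an open subset.*

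*Then, over disjoint unions of $M$ graphs from the supports of $\mu_0$ and $\mu_1$, every estimator has worst-case mean squared error at least*
$$\frac{\Delta^2M^2(1-\rho)^2}{6(M\rho+2)}.$$

*Proof.* Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, independently for each block draw $\xi_i\sim\operatorname{Bernoulli}(\theta)$ and $G_i\sim\mu_{\xi_i}$.

Fix $S$, and let $\nu$ be the number of open blocks. Give the estimator the data $\mathcal D_1$, consisting of $(\xi_i,G_i)$ for all open blocks. Let $\mathcal D_2$ consist of the observations $O_i$ of the closed blocks. By assumption, $\mathcal D_2$ is independent of $(\theta,\mathcal D_1)$.

For a closed block, put $f_{ij}(o):=\mathbb E_{\mu_j}[\Phi(G_i)\mid O_i=o]$. Since $O_i$ carries no information about $\xi_i$,
$$\mathbb E[\Phi(G_i)\mid\theta,\mathcal D_1,\mathcal D_2]=(1-\theta)f_{i0}(O_i)+\theta f_{i1}(O_i).$$
The statistic $\Phi$ is additive over blocks. Its conditional mean is therefore a function of the data plus $\theta\Lambda$, where
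$$\Lambda:=\sum_{i\text{ closed}}(f_{i1}-f_{i0})(O_i),\qquad\mathbb E\Lambda=(M-\nu)\Delta.$$

By the law of total variance and independence, the Bayes risk given $S$ is at least
$$\mathbb E\Lambda^2\cdot\mathbb E\operatorname{Var}(\theta\mid\mathcal D_1)\ge\frac{(M-\nu)^2\Delta^2}{6(\nu+2)}.$$
Here $1/(6(\nu+2))$ is the mean posterior variance of a uniform parameter after $\nu$ Bernoulli trials. The right side is convex in $\nu$, and $\mathbb E\nu=M\rho$. Jensen's inequality gives the claim. ∎

### Proof of Theorem 5

The upper bounds follow from Theorem 3 and the zero estimator. For the lower bounds, put $x_*:=\lfloor(d+1)/k\rfloor$, so that $1\le x_*\le d$ and $x_*\asymp d$. Every block below has at most $kx_*\le d+1$ vertices, which ensures the degree bound. Unused vertices are left isolated.

**Case 1: $\lambda\le1$.** Choose $H\in\mathcal H$ attaining $\tau$. Take $\Gamma=H$, with all classes of a common size $x$, where $1\le x\le x_*$. Let $\mu_1$ and $\mu_0$ be the laws of $G(F)$ for uniform $F\subseteq H$ conditioned on $\chi_H(F)=1$ and $\chi_H(F)=-1$, respectively. Lemma 2(ii) gives
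$$|\Delta|=2^{1-|H|}|c_H|x^k.$$

Call the sampled subset open if every edge of $H$ is exposed. Any proper subset of the edge indicators is uniformly distributed under both parities. By Lemma 2(i), the hypothesis of Lemma 3 holds.

An open subset meets at least $\tau$ classes, so $\rho\le2^k(px)^\tau$. The empty subset is closed, so $1-\rho\ge4^{-p(d+1)}\ge1/8$. With $M$ blocks, the risk is therefore at least a constant times
$$x^{2k}\min\{M^2,\ M(px)^{-\tau}\}.\tag{8}$$
Taking $x=x_*$ and $M=\lfloor N/(d+1)\rfloor\asymp N/d$ proves the claim.

**Case 2: $\lambda\ge1$.** Choose $H\in\mathcal H$ and an edge $uv$ such that $A:=B_H(\{u,v\})$ has size $\beta$. Put
$$\ell_*:=\min\{x_*,\lfloor1/p\rfloor\}\asymp1/p,\qquad m:=\lfloor x_*/\ell_*\rfloor\asymp\lambda.$$
Construct a graph $\Gamma_0$ as follows.

- If $r=1$, replace each of $u$ and $v$ by $m$ pairwise nonadjacent clones, joining all clones of $u$ to all clones of $v$. Choosing one clone of each gives $m^2$ designated copies of $H$.
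- If $r\ge2$, take $m$ copies of $H$ and identify their corresponding vertices outside $A$. These are the $m$ designated copies.

Give the copies of vertices in $A$ classes of size $\ell_*$, and give the other vertices classes of size $x_*$. The blow-up has at most $kx_*$ vertices. Let $\Gamma$ be the disjoint union of $\lfloor N/(d+1)\rfloor$ copies of $\Gamma_0$.

Each designated copy $H'$ is induced in $\Gamma$. Let $u'v'$ be its copy of $uv$. We claim that $B_\Gamma(\{u',v'\})$ is its copy of $A$. This is immediate for $r=1$. For $r\ge2$, a walk of length at most $r-1$ from $\{u',v'\}$ projects to a walk inside $A$. It avoids the identified vertices and so remains in $H'$. Consequently, $u'v'$ is unexposed with probability
$$(1-p)^{\beta\ell_*}\ge4^{-k}.$$

Draw $F\subseteq\Gamma$ uniformly and fix $S$. The functions $\chi_{H'}$ of the designated copies are orthonormal. By Lemma 2(i), any estimator is orthogonal to $\chi_{H'}$ whenever $H'$ has an unexposed edge. Bessel's inequality and Lemma 2(ii), followed by averaging over $S$, give
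$$\mathcal R(N,d,p)\gtrsim\#\{\text{designated copies}\}\cdot\big(p^{-\beta}d^{k-\beta}\big)^2.$$

For $r=1$, we have $\beta=2$, and the number of designated copies is of order $(N/d)\lambda^2$. For $r\ge2$, it is of order $(N/d)\lambda$. In both cases the bound is $Nd^{2k-1}\lambda^{-\gamma}$. ∎

### Proof of Theorem 6

**Upper bounds.** The zero estimator has risk at most $s^2$. For (b), apply Theorem 2 to the sparse estimator with $n\le s$.

For (a), use $Q_{J,H}=c_HQ_C$, where $C=V(H)$ and $Q_C$ is chosen as follows. If $\lambda\le1$, let $Q_C=z^T$ for a fixed $(k-1)$-subset $T$ of $C$. If $\lambda\ge1$, let
$$Q_C=z^C+\sum_{v\in C}y_vz^{C\setminus\{v\}}.$$
Every monomial omits at most one vertex, so it is admissible, and $Q_C(\mathbf 1)=1$.

By (1), $g(C,\cdot)$ vanishes unless $G[C]\cong h$, so $n\le s$. The first choice has only orders $1,\dots,k-1$. The second has only orders $2,\dots,k$, by (3) for the complete graph. Theorem 2 gives the bounds $sd^k\lambda^{-(k-1)}$ and $sd^k\lambda^{-2}$.

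**Lower bounds for $\lambda\le1$.** In (a), $\mathcal H$ contains the complete graph, so $\tau=k-1$. For both parts, use the blocks from Case 1 of the previous proof with
$$x:=\max\big\{1,\min\{x_*,\lfloor s^{1/k}/k\rfloor\}\big\}\asymp\min\{d,s^{1/k}\}.$$
If $x=1$, a block has count at most one. Otherwise its count is at most $(kx)^k\le s$. We can therefore use $M\asymp s/x^k$ blocks, with $M\ge1$, while keeping the total count at most $s$.

Now (8) is of order
$$\min\{s^2,\ sx^k(px)^{-\tau}\}.$$
If $d\le s^{1/k}$, this is the claimed bound. If $d>s^{1/k}$, it is of order $s^2$, because $x^k\asymp s$ and $px\le1$.

**Lower bound in (a) for $\lambda\ge1$.** We need a block in which every induced copy uses two designated small classes.

**Step 1: Choosing the classes.** Two distinct vertices are *false twins* if their open neighborhoods agree, and *true twins* if their closed neighborhoods agree.

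No vertex $u$ has both a false twin $u'$ and a true twin $u''$. Otherwise $u''$ would be adjacent to $u'$, forcing $u$ to be adjacent to $u'$, whereas false twins are nonadjacent. For $k\ge3$, the pigeonhole principle gives two vertices $u,v$ of $h$ that both lack false twins or both lack true twins. For $k=2$, both vertices lack false twins.

Replace $u,v$ by classes of size $\ell$, and the other vertices by classes of size $x\ge\ell$. If $u,v$ both lack false twins, make all classes independent sets. Otherwise make all classes cliques. Let $G_1$ join the classes according to $h$. Obtain $G_0$ by toggling all pairs between $P_u$ and $P_v$.

**Step 2: Bounding the count.** Let $t(\cdot)$ count the distinct open neighborhoods of a graph in the first case, and the distinct closed neighborhoods in the second. This number does not increase on passing to an induced subgraph or to a blow-up of the chosen type. Since $u$ has no twin of that type, $t(h-u)<t(h)$.

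Thus the blow-up of $h-u$ has no induced copy of $h$, and the same holds for $h-v$. Every induced copy in $G_0$ or $G_1$ therefore meets both $P_u$ and $P_v$. With $\Pi:=\ell^2x^{k-2}$, each graph has at most $k^{k-2}\Pi$ induced copies.

**Step 3: Separating the counts.** For $K\subseteq V(h)$, let $P_K$ be the union of its classes, and put
$$D(K):=\operatorname{ind}(h,G_1[P_K])-\operatorname{ind}(h,G_0[P_K]).$$
A set with one vertex in each class induces $h$ in $G_1$. It does not induce $h$ in $G_0$, because the number of edges differs. Inclusion–exclusion gives
$$\sum_K(-1)^{k-|K|}D(K)=\Pi.$$
Hence $|D(K)|\ge2^{-k}\Pi$ for some $K$. Let $\mu_j$ be the point mass at $G_j[P_K]$.

**Step 4: Choosing the sizes.** Let $x_*$ and $\ell_*$ be as in the proof of Theorem 5. Starting from $(\ell,x)=(1,1)$, increase $x$ in unit steps to $x_*$, and then increase $\ell$ in unit steps to $\ell_*$. Each step multiplies $\Pi$ by at most $2^k$. Choose the last pair with $k^{k-2}\Pi\le s$, or $(1,1)$ if there is none. Then
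$$\Pi\asymp\min\{s,\ d^{k-2}/p^2\}.$$

Each block has count at most $\min\{s,k^{k-2}\Pi\}$. For the pair $(1,1)$, this holds because the block has at most $k$ vertices. We can therefore use $M\asymp s/\Pi$ blocks, with $M\ge1$.

Call a sampled subset closed if it misses $P_u\cup P_v$. The two observations then coincide, and $1-\rho\ge(1-p)^{2\ell}\ge1/16$. Lemma 3 gives
$$\mathcal R_{cnt}(s,d,p)\gtrsim M\Pi^2\asymp\min\{s^2,\ sd^{k-2}/p^2\}.\qquad∎$$
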